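# Nearly Greedy Content Matching: A Product Lower Bound for Node-Based MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy $b$-matching makes a promise to every pair that it leaves out: one of the two nodes is filled with edges at least as heavy. The GREEDYMR algorithm of De Francisci Morales, Gionis and Sozio computes this matching, but it may take linearly many steps. We ask how fast it can become if the promise is weakened by a factor $c>1$ and capacities may be exceeded by a factor $1+\epsilon$. We consider algorithms that, like theirs, communicate along the edges of the input (the LOCAL model).

The obvious method treats the weight classes one after another. We show that the classes cannot be overlapped. For weights in $[1,W]$ with $W\ge c^4$, capacities $b$, degrees at most $Kb$, and $\epsilon\le 1/100$, every randomized algorithm needs

$$\Omega\left(\log_c W\cdot\frac{\log K}{\log\bigl(2+\log K/\log(1/\epsilon)\bigr)}\right)$$

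rounds on large enough general graphs. The bound is tight when $\epsilon\ge 1/K$ and capacities are large. On bipartite graphs with known sides we prove $\Omega(\log_c W\cdot\log K/\log\log K)$, which is tight for constant $\epsilon$ and large capacities.

## 1. INTRODUCTION

A social-media site must decide which items to show to which users, without flooding any user or overexposing any item. De Francisci Morales, Gionis and Sozio [8] model this task as weighted $b$-matching and give two MapReduce algorithms for it.

Their algorithm GREEDYMR returns the greedy solution. This solution is *stable*: if an item is not shown to a user, then one of the two has filled its capacity with matches at least as relevant. However, GREEDYMR takes a linear number of steps on a path with increasing weights. Their algorithm STACKMR guarantees only the total weight, and it may exceed capacities by a factor $1+\epsilon$. In return, for constant $\epsilon$, its running time is that of a maximal $b$-matching multiplied by $O(\log W)$, where $W=w_{\max}/w_{\min}$.

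A product of the same form suffices for approximate stability. One groups the weights into classes that span a factor $c$, and computes a maximal $b$-matching in each class, from the heaviest to the lightest. It is natural to hope for more. The classes might be pipelined, or the lighter ones preprocessed while the heavier ones are being matched. For unit capacities and maximum degree $\Delta$, the known lower bounds are $\Omega(\log_c W)$, from the path, and $\Omega(\log\Delta)$, from maximal matching [12]. They leave room for an algorithm whose cost is the sum of the two terms.

We prove that the product is necessary. Let $K$ bound the ratio of degree to capacity, and put

$$\tau(K,\epsilon)=\frac{\log K}{\log\bigl(2+\log K/\log(1/\epsilon)\bigr)},\qquad \tau(K,0)=\log K .$$

Our lower bounds hold for randomized algorithms that communicate along the edges of the input, for $W\ge c^4$ and $0\le\epsilon\le1/100$. We obtain the following results.

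- On general graphs, approximate stability takes $\Omega(\log_c W\cdot\tau(K,\epsilon))$ rounds, for every uniform capacity $b$.

- On bipartite graphs whose nodes know their side, as in content matching, it takes $\Omega(\log_c W\cdot\log K/\log\log K)$ rounds.

- For ordinary matchings in general graphs with $c=2$, the bound is $\Omega(\log W\log\Delta)$. For $W=\Delta$ this raises the known $\Omega(\log\Delta)$ to $\Omega(\log^2\Delta)$. In terms of the number $n$ of nodes, it is $\Omega(\sqrt{\log W\log n})$ for $W\le n$.

- A variant of a known algorithm attains the first bound when $\epsilon\ge1/K$ and capacities are $\Omega(\epsilon^{-2}\log n)$. Thus a small capacity violation saves a factor of at most $O(\log\log K)$, and in this range we determine the saving for each $\epsilon$.

## 2. RELATED WORK

Kuhn, Moscibroda and Wattenhofer [13] show that a constant approximation of maximum matching takes $\Omega(\log\Delta/\log\log\Delta)$ rounds. Coupette and Lenzen [7] simplify the proof. For maximal matching, Khoury and Schild [12] prove $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$. Balliu et al. [2] extend that method to maximal $b$-matching, with a bound of $\Omega(\min\{\log_{1+b}\Delta,\log_\Delta n\})$, and further variants are treated in [3]. These are the closest lower bounds to ours. They all concern a single weight class.

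On the algorithmic side, Barenboim et al. [4] find a maximal matching in $O(\log\Delta+\log^4\log n)$ rounds with high probability. Ben-Basat et al. [6] find a fractional matching that is maximal up to a factor $1-\epsilon$ in $O(\log_\alpha\Delta+\alpha\log(1/\epsilon))$ rounds, for any $\alpha\ge2$. Our upper bound adapts their algorithm. If only the total weight matters, Bar-Yehuda et al. [5] approximate weighted matching within a constant in $O(\log\Delta/\log\log\Delta)$ rounds. The factor $\log_c W$ in our bound is therefore a cost of stability.

Stability up to a multiplicative factor is studied by Anshelevich, Das and Naamad [1]. Floréen et al. [9] give local algorithms for a different relaxation, which tolerates a small fraction of blocking pairs.

Our construction borrows several ideas. Clusters of different sizes with identical tree-like views come from [13]. Kapralov et al. [11] also pad degrees recursively to obtain graphs that look alike and have different matching numbers. The use of loops to force saturation is due to Göös, Hirvonen and Suomela [10]. What we add is a gadget that can be composed: it receives a hidden bit from heavier edges, hides it for further rounds, and passes it to lighter edges without accumulating error.

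## 3. PRELIMINARIES

### 3.1 The node-based model

The jobs of [8] keep one record per node. The `map` function sends information about each edge to its endpoints, and the `reduce` function updates the record of a node from what it receives. We call an algorithm *node-based* if it has this communication pattern, and we call one exchange a *round*. We allow unbounded messages, unbounded computation, unique identifiers, shared randomness, and knowledge of all parameters. This is the randomized LOCAL model. It does not cover MapReduce algorithms that send data between non-adjacent nodes.

At the end, each node outputs the incident edges that it has selected. The *$R$-view* of a node $v$ is the weighted subgraph, rooted at $v$, formed by the edges that have an endpoint within distance $R$ of $v$. We assign identifiers and port numbers uniformly at random. Then, under uniform capacities, two nodes with isomorphic $R$-views have the same output distribution in any $R$-round algorithm. If the nodes of a bipartite graph know their side, this holds for two such nodes on the same side.

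### 3.2 Problem definition

Graphs are simple. For a set $M$ of edges, $M(v)$ denotes the edges of $M$ incident to $v$.

**Definition 1 (Stability)** *Let $c\ge1$ and $\epsilon\ge0$. A set $M\subseteq E$ is a $(c,\epsilon)$-stable $b$-matching if*

1. *$|M(v)|\le(1+\epsilon)b(v)$ for every node $v$, and*
2. *every edge $e\notin M$ has an endpoint $v$ such that $M(v)$ contains at least $b(v)$ edges of weight at least $w(e)/c$.*

The greedy solution is $(1,0)$-stable. When all weights are equal, the $(c,0)$-stable $b$-matchings are exactly the maximal ones.

**Problem 1** *Given a graph with weights in $[1,W]$ and capacities that satisfy $\deg(v)\le Kb(v)$, find a $(c,\epsilon)$-stable $b$-matching with probability at least $2/3$.*

## 4. APPLICATION SCENARIOS

The parameters of Problem 1 have direct meanings in the setting of [8].

**Edge weights.** Candidate edges are pairs whose similarity exceeds a threshold, so $W$ is the ratio of the largest similarity to that threshold. The factor $c$ is the difference in relevance that a user is assumed not to notice.

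**Capacity constraints.** The ratio $K$ is the number of candidates per available slot. The parameter $\epsilon$ is the overload that STACKMR also permits. Some limit on it is needed for our bound: if the load may grow by a factor equal to the number of weight classes, all classes can be matched independently and at the same time.

Lowering the similarity threshold can increase both $W$ and $K$. Our result says that, in the worst case, the two costs multiply.

## 5. THE LOWER BOUND

The hard instance is a chain of $L$ gadgets with decreasing weights. In each gadget some nodes are *closed*, because heavier edges have filled them, and the others are *open*. The pattern of closed nodes dictates which nodes of the next gadget are closed. However, a node that has just found out whether it is closed needs $k$ more rounds to interpret that pattern. The delays add up to $Lk$.

### 5.1 Templates

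We describe the instance by its cluster sizes and degrees.

**Definition 2 (Template)** *A template consists of a finite set of types, positive integer sizes $\mu(s)$, and nonnegative integers $d(s,s')$ such that*

$$\mu(s)\,d(s,s')=\mu(s')\,d(s',s).\tag{1}$$

*We say that $s$ has $d(s,s')$ neighbors of type $s'$. If this number is positive, the two types are adjacent and have a weight $w(s,s')=w(s',s)$. A type may be adjacent to itself. The degree of $s$ is $\sum_{s'}d(s,s')$.*

The next definition bounds what a node can learn about its type in each round.

**Definition 3 (Schedule)** *A schedule of length $R$ is a sequence of colorings $\chi_0,\dots,\chi_R$ of the types with the following properties. The color $\chi_0(s)$ determines the multiset of weights from $s$ to its neighbors. For $r\ge1$, the color $\chi_r(s)$ determines $\chi_{r-1}(s)$ and the multiset of pairs $(w(s,s'),\chi_{r-1}(s'))$ over the neighbors $s'$ of $s$.*

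A standard random construction turns a template into a graph. The proof is in Appendix A.

**Lemma 1** *Consider a template with $S$ types, degrees at most $\Delta_0\ge1$, and a schedule of length $R$. Let $b\ge1$ and $0<\eta\le1/2$. There are an integer $N^*\le bS(\Delta_0/\eta)^{O(R+1)}$ and a graph whose nodes are partitioned into clusters $V_s$ of size $N^*\mu(s)$, such that:*

*(a) Edges join only clusters of adjacent types and have the corresponding weights. All degrees are $O(b\Delta_0/\eta^3)$.*

*(b) Let $s,s'$ be adjacent, and let $A\subseteq V_s$ and $B\subseteq V_{s'}$ each contain at least an $\eta$ fraction of their cluster. Then some node of $A$ has more than $2b$ neighbors in $B$.*

*(c) All but at most an $\eta$ fraction of each cluster can be designated typical, so that typical nodes whose types have the same color under $\chi_R$ have isomorphic $R$-views.*

Give every node of this graph capacity $b$, and let $M$ be $(c,\epsilon)$-stable, with $\epsilon\le1$. A node is *$\omega$-saturated* if it has at least $b$ edges of $M$ of weight at least $\omega$. A cluster is *$\omega$-full* if less than an $\eta$ fraction of its nodes are not $\omega$-saturated. Put $\sigma=\epsilon+\eta$.

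**Lemma 2** *Suppose that distinct weights differ by a factor greater than $c$.*

*(a) If $s$ and $s'$ are adjacent with weight $\omega$, then $V_s$ or $V_{s'}$ is $\omega$-full.*

*(b) An $\omega$-full cluster $V_s$ meets at most $\sigma b|V_s|$ edges of $M$ of weight less than $\omega$.*

PROOF. If (a) fails, apply Lemma 1(b) to the nodes of the two clusters that are not $\omega$-saturated. No node has more than $2b$ edges of $M$, so we find an edge of weight $\omega$ outside $M$ with no $\omega$-saturated endpoint. Every weight that is at least $\omega/c$ is at least $\omega$, so this contradicts stability.

For (b), the nodes of $V_s$ have at most $(1+\epsilon)b|V_s|$ incidences with $M$. At least $(1-\eta)b|V_s|$ of these have weight at least $\omega$. □

### 5.2 The construction

The parameters are integers $L\ge1$, $k\ge2$, $\beta\ge2$ and $h\ge14$.

**Labels.** A label is a string $x=(x_0,\dots,x_k)\in\{0,1\}^{k+1}$. It is *closed* if $x_0=0$ and *open* if $x_0=1$. We write $x^i$ for $x$ with bit $i$ flipped, and $x[t]=(x_0,\dots,x_{t-1})$ for its first $t$ bits.

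Let $\beta_0=\beta_k=2$ and $\beta_1=\dots=\beta_{k-1}=\beta$. Define

$$\nu(x)=\prod_{i:\,x_i=0}\beta_i,\qquad Z=\sum_x\nu(x)=9(\beta+1)^{k-1}.$$

We call $\nu(x)/Z$ the *mass* of $x$. Under this distribution the bits are independent, and bit $i$ equals 1 with probability $1/(\beta_i+1)$. Finally, let

$$D=\prod_{i=0}^k\beta_i,\qquad D_i(x)=D\Big/\prod_{l\le i:\,x_l=0}\beta_l\quad(0\le i\le k).$$

These are integers with $D\ge D_0(x)\ge\dots\ge D_k(x)\ge1$.

**Stages.** Stage $j$, for $1\le j\le L+1$, has one type $(j,x)$ for each label, of size $h^{L+1-j}\nu(x)$. Stage 0 has a single type, of size $h^{L+1}Z$. Each stage is thus $h$ times larger than the next.

**Core edges.** Inside stage $j$, for $1\le j\le L$, a type with label $x$ has

- $D-D_0(x)$ neighbors with label $x$;
- $D_i(x)-D_{i+1}(x)$ neighbors with label $x^i$, for each $0\le i<k$;
- $D_k(x)$ neighbors with label $\varphi(x)$.

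Here $\varphi$ is an involution on the labels, chosen below, that preserves the bits $x_0,\dots,x_{k-2}$. Counts for the same label are added, and the total is always $D$.

To check (1), note that $\nu(x)D_i(x)$ does not depend on $x_0,\dots,x_i$. Hence $\nu(x)(D_i(x)-D_{i+1}(x))$ is unchanged by flipping bit $i$. Moreover $\nu(x)D_k(x)=D$ for every $x$.

**Links.** For $1\le j\le L$, the types $(j,x)$ and $(j+1,y)$ are adjacent exactly when $y_0=x_k$. In that case

$$d\bigl((j,x),(j+1,y)\bigr)=(1+y_0)\,\nu(y),\qquad d\bigl((j+1,y),(j,x)\bigr)=h(1+x_k)\,\nu(x).$$

The type of stage 0 has $\nu(y)$ neighbors of each closed type $(1,y)$, and each such type has $hZ$ neighbors in stage 0. These numbers satisfy (1). Since $\beta_0=\beta_k=2$, the following hold for $1\le j\le L$:

(L1) Every type of stage $j$ has exactly $2Z/3$ neighbors in stage $j+1$.

(L2) The multiset of prefixes $x[k]$ over the stage-$j$ neighbors of a type $(j+1,y)$ does not depend on $y$.

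Indeed, $(1+y_0)\nu(y)$ does not depend on $y_0$, and $(1+x_k)\nu(x)$ does not depend on $x_k$. All degrees in the template are at most $3hZ$.

**Weights.** Links between stages $j$ and $j+1$ have weight $\lambda_j=c^{4(L-j)}$. Core edges of stage $j$ have weight $\kappa_j=c^2\lambda_j$. Thus

$$c^{4L}=\lambda_0>\kappa_1>\lambda_1>\dots>\kappa_L>\lambda_L=1,$$

and consecutive weights differ by the factor $c^2>c$.

**Variants.** We use two versions of the template. Each comes with a value of $\eta$ for Lemma 1 and an error bound $\theta$.

In the *bipartite variant*, $\varphi(x)=x^k$ and

$$\beta=10^4k,\qquad h=14,\qquad \eta=10^{-4},\qquad\theta=1/20.$$

We assume $\epsilon\le1/100$. We also replace each type $s$ by an item copy and a consumer copy, both of size $\mu(s)$. Each copy of $s$ has $d(s,s')$ neighbors in the copy of $s'$ on the other side.

In the *general variant*, $\varphi(x)=x^{k-1}$ if $x_k=0$, and $\varphi(x)=x$ if $x_k=1$. The parameter $\beta$ is free, and

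$$\delta=\Bigl(\frac{\beta-1}{\beta+1}\Bigr)^{k-1},\qquad h=\lceil14/\delta\rceil,\qquad\eta=\delta^2/400,\qquad\theta=\delta/40.$$

We assume $\epsilon\le\delta^2/400$.

### 5.3 What the nodes can see

We first show that the labels are revealed slowly, at a cost of $k$ rounds per stage.

**Lemma 3** *Both variants have a schedule of length $Lk-1$ whose last coloring is constant on stage $L+1$.*

PROOF. The two copies of a type in the bipartite variant will have the same color, so we may ignore the doubling. For $1\le j\le L$ and $1\le t\le k$, define a coloring $\chi_{j,t}$. It shows the stage of a type, together with

- the whole label, in stages before $j$;
- the prefix $x[t]$, in stage $j$;
- nothing more, in stages after $j$.

List these $Lk$ colorings in lexicographic order of $(j,t)$. Each determines its predecessor, and the last is constant on stage $L+1$.

The weight of an edge is determined by the stages of its ends. The number of neighbors that a type has in each stage depends only on its own stage and, in stage 1, on $x_0$. So the first coloring $\chi_{1,1}$ has the required property.

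It remains to show that the color of a type $s$ in the coloring that follows $\chi_{j,t}$ determines the multiset of $\chi_{j,t}$-colors of its neighbors. There are three cases.

*The stage of $s$ is before $j$, or it is $j$ and $t=k$.* The next coloring shows the type $s$ itself.

*The stage of $s$ is after $j$.* Neighbors in stages after $j$ are colored by stage alone, and their numbers depend only on the stage of $s$. Neighbors in stage $j$, if any, have a multiset of prefixes that is independent of the label of $s$, by (L2).

*We have $s=(j,x)$ and $t\le k-1$.* The next coloring shows $x_0,\dots,x_t$. The neighbors in stage $j-1$ are determined by $x_0$. The neighbors in stage $j+1$ all have one color, and their number is fixed by (L1). Among the $D$ core neighbors, exactly $D_i(x)-D_{i+1}(x)$ have the prefix $x^i[t]$, for each $i<t$. This count depends only on $x_0,\dots,x_{i+1}$, which are shown. All other core neighbors have the prefix $x[t]$, since $\varphi$ preserves the first $k-1$ bits. □

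### 5.4 What stability forces

Apply Lemma 1 with $R=Lk-1$, and let $M$ be any $(c,\epsilon)$-stable $b$-matching of the resulting graph. Let $n_j$ be the number of nodes in stage $j$, so that $n_j=hn_{j+1}$. In the bipartite variant, $n_j$ counts one side, and the next lemma is asserted for each side separately.

**Lemma 4** *For every $1\le j\le L+1$:*

*(a) every closed cluster of stage $j$ is $\lambda_{j-1}$-full;*

*(b) the open nodes of stage $j$ meet at most $\theta bn_j$ edges of $M$ of weight $\lambda_{j-1}$.*

PROOF. We use induction on $j$. The cluster of stage 0 meets at most $(1+\epsilon)bn_1<(1-\eta)bn_0$ edges of $M$, so it is not $\lambda_0$-full. Lemma 2(a) gives (a) for $j=1$. Open nodes have no edges to stage 0, which gives (b).

Assume both claims for some $j\le L$. We count edges of $M$ in units of $bn_j$, and record three bounds.

(i) The open nodes of stage $j$ have at most $\theta$ units of edges to stage $j-1$, by (b).

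(ii) They have at most $2\sigma/3$ units of edges to closed nodes of stage $j$. This follows from (a) and Lemma 2(b), as the closed labels have mass $2/3$.

(iii) The nodes of stage $j$ with $x_k=0$ have at most $2(1+\epsilon)/(3h)$ units of edges to stage $j+1$, because all these edges end in closed nodes.

*Bipartite variant.* Consider the labels $P=(1,0,\dots,0,0)$ and $Q=(1,0,\dots,0,1)$. Their masses are $2p_0/9$ and $p_0/9$, where

$$p_0=\Bigl(\frac{\beta}{\beta+1}\Bigr)^{k-1}\ge1-10^{-4}.$$

Fix either cluster with label $P$ in stage $j$. Since $D_0(P)=D$, none of its core neighbors has label $P$. So it has at most $1.01\,(1/3-2p_0/9)<0.113$ units of edges to open nodes of stage $j$. Adding (i), (ii) and (iii), it meets fewer than

$$0.113+0.05+0.007+0.049=0.219$$

units in all. To be $\lambda_j$-full it would need at least $(1-\eta)\,2p_0/9>0.222$ units. Hence it is not $\lambda_j$-full, and so it is not $\kappa_j$-full either.

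The label $P$ is adjacent to $Q$ with weight $\kappa_j$, and to every closed label of stage $j+1$ with weight $\lambda_j$. By Lemma 2(a), both clusters with label $Q$ are $\kappa_j$-full, and (a) holds for $j+1$.

The open nodes of stage $j+1$ receive their edges of weight $\lambda_j$ from labels with $x_k=1$, which have mass $1/3$. Apart from a mass of $(1-p_0)/9$, these labels are closed or equal to $Q$, so Lemma 2(b) applies to them. The number of such edges in $M$ is therefore at most

$$\Bigl(\frac\sigma3+\frac{1.01\cdot10^{-4}}9\Bigr)bn_j<0.0034\cdot14\,bn_{j+1}<\theta bn_{j+1}.$$

*General variant.* Here $\sigma\le\delta^2/200$ and $14/\delta\le h\le15/\delta$. Every type of stage $j$ with $x_k=1$ is adjacent to itself, so its cluster is $\kappa_j$-full by Lemma 2(a). By Lemma 2(b), these clusters send at most

$$\frac\sigma3\,bn_j=\frac{\sigma h}3\,bn_{j+1}\le\theta bn_{j+1}$$

edges of $M$ to stage $j+1$. This proves (b) for $j+1$.

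Now consider the labels with $x_0=1$ and $x_k=0$. Call such a label *even* or *odd* according to the parity of $x_1+\dots+x_{k-1}$, and let $a$ and $a'$ be the masses of the two groups. By independence of the bits,

$$a+a'=\frac29,\qquad a-a'=\frac{2\delta}9.$$

Every core neighbor of an even label is closed or odd.

Suppose that some closed cluster of stage $j+1$ is not $\lambda_j$-full. It is adjacent to all even clusters of stage $j$, so these are all $\lambda_j$-full. Counting the edges of $M$ at even nodes with (i), (ii) and (iii), we get

$$(1-\eta)a\le(1+\epsilon)a'+\theta+\frac{2\sigma}3+\frac{2(1+\epsilon)}{3h}.$$

It follows that

$$\frac{2\delta}9=a-a'\le\sigma+\theta+\frac1h\le\frac\delta{200}+\frac\delta{40}+\frac\delta{14}<\frac\delta9,$$

a contradiction. This proves (a) for $j+1$. □

### 5.5 The number of rounds

The closed and the open nodes of the last stage look alike, but they must behave differently. This gives our main result.

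**Theorem 1** *There is an absolute constant $K_0$ such that the following holds for all $K\ge K_0$, $c>1$, $W\ge c^4$, $0\le\epsilon\le1/100$ and every uniform capacity $b\ge1$. A node-based algorithm for Problem 1 needs $\Omega(T)$ rounds, where*

*(a) $T=\log_cW\cdot\log K/\log\log K$ on bipartite graphs whose nodes know their side;*

*(b) $T=\log_cW\cdot\tau(K,\epsilon)$ on general graphs.*

*In each case the hard instance has at most $bK^{O(T)}$ nodes. All implied constants are absolute.*

PROOF. Let $L=\lfloor\frac14\log_cW\rfloor\ge1$, so that all weights lie in $[1,W]$.

We first show that $Lk-1$ rounds do not suffice in either variant. Suppose that they do. Consider the nodes of stage $L+1$, restricted to the item side in the bipartite variant. By Lemmas 1(c) and 3, all typical nodes among them have the same probability $p$ of outputting at least $b$ edges.

These nodes have only edges of weight $\lambda_L$. By Lemma 4, in a successful run at least a $1-\eta$ fraction of the closed ones output at least $b$ edges, and at most a $3\theta$ fraction of the open ones do. Taking expectations, and allowing for the nodes that are not typical, we get

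$$p+\eta\ge\frac23(1-\eta)\qquad\text{and}\qquad p-\eta\le3\theta+\frac13.$$

Since $\eta\le1/400$ and $\theta\le1/20$, the first inequality gives $p>0.66$ and the second gives $p<0.49$. This is impossible.

It remains to choose $k$ and $\beta$. By Lemma 1(a), the degrees are $O(bhZ/\eta^3)$. In the general variant $1/\delta\le3^k\le(\beta+1)^k$. So in both variants the degrees are $O(b(\beta+1)^{8k})$. For large $K_0$, they are at most $Kb$ provided that

$$(\beta+1)^{8k}\le\sqrt K.\tag{2}$$

For (a), use the bipartite variant with $k=\lfloor\ln K/(32\ln\ln K)\rfloor$. For large $K$ we have $k\ge2$ and $\beta+1\le\ln^2K$, so (2) holds.

For (b), if $\epsilon>400^{-2}$ then $\tau(K,\epsilon)=\Theta(\log K/\log\log K)$, and (a) applies. Otherwise let $\xi=\ln K/\ln(1/\epsilon)$, with $\xi=0$ if $\epsilon=0$. Use the general variant with

$$\beta=2+\lceil\xi\rceil,\qquad k=\Bigl\lfloor\frac{\ln K}{16\ln(\beta+1)}\Bigr\rfloor.$$

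Then (2) holds. Since $\xi\le\ln K$, for large $K$ we have $k\ge2$ and $k=\Theta(\tau(K,\epsilon))$. The assumption $\epsilon\le\delta^2/400$ is trivial for $\epsilon=0$. For $\epsilon>0$,

$$\ln\frac1\delta\le\frac{2k}{\beta-1}\le\frac{\ln K}{8\xi}=\frac18\ln\frac1\epsilon,$$

so $\delta^2\ge\sqrt\epsilon\ge400\,\epsilon$, as required.

In both cases $Lk=\Theta(T)$. Each of $h$, $Z$, $2^k$ and $1/\eta$ is $K^{O(1)}$. There are $O(L2^k)$ types, of total size $O(h^{L+1}Z)$. Lemma 1 therefore gives at most $bK^{O(Lk)}$ nodes. □

For ordinary matchings the theorem takes the following form.

**Corollary 1** *Consider $(2,0)$-stable matchings with unit capacities in general $n$-node graphs, where $16\le W\le n$. There is a constant $C$ such that node-based algorithms need*

*(a) $\Omega(\log W\log\Delta)$ rounds for maximum degree $\Delta\ge K_0$, if $\log n\ge C\log W\log^2\Delta$;*

*(b) $\Omega(\sqrt{\log W\log n})$ rounds if the degree is unrestricted.*

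*The bound in (a) is tight if also $\log\Delta\ge(\log\log n)^4$.*

PROOF. For (a), apply Theorem 1(b) with $b=1$ and $K=\Delta$. Add isolated nodes to reach $n$ nodes, which does not affect the proof.

For (b), we may assume that $n$ is large and that $K_0$ is an integer. Let $W'=\min\{W,n^{1/(C\log^2K_0)}\}$, so that $W'\ge16$ and $\log W'=\Omega(\log W)$. Apply (a) with $W'$ and the largest admissible $\Delta$. This $\Delta$ is at least $K_0$ and satisfies $\log\Delta=\Theta(\sqrt{\log n/\log W'})$.

For tightness, process the $O(\log W)$ weight classes $[2^i,2^{i+1})$ from the heaviest to the lightest. In each class, run the maximal matching algorithm of [4] on the nodes that are still unmatched. □

## 6. THE UPPER BOUND

We now show that the dependence on $\epsilon$ in Theorem 1 is the right one when capacities are large. The algorithm builds a fractional solution class by class and rounds it at the end. Within a class, it is a variant of the bidding algorithm of Ben-Basat et al. [6].

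Each edge has a value $z_e\in[0,1]$, initially 0. Each node has a residual capacity

$$\rho_v=\bigl(1+\tfrac{2\epsilon}3\bigr)b(v)-\sum_{e\ni v}z_e,$$

and it is *tight* if $\rho_v\le\epsilon b(v)/3$. We process the weight classes $[c^i,c^{i+1})$ from the heaviest to the lightest. An edge of the current class is *active* if $z_e<1$ and neither endpoint is tight.

Each edge of the class starts with a bid $g_e=1$. An iteration consists of two steps.

1. Every node $v$ with an active edge computes $f_v=\rho_v/(2\sum g_e)$, where the sum is over its active edges.
2. Every active edge $e=uv$ sets $g_e\leftarrow\min\{1-z_e,\ g_ef_u,\ g_ef_v\}$ and then $z_e\leftarrow z_e+g_e$.

Each class receives $O(\tau(K,\epsilon))$ iterations. After the last class, every edge $e$ is included in $M$ independently with probability $z_e$. The analysis is in Appendix B.

**Theorem 2** *Let $c>1$ and $1/K\le\epsilon\le1/100$. Suppose that $b(v)\ge C\epsilon^{-2}\ln n$ for all $v$, where $C$ is a large enough constant. Then the algorithm above solves Problem 1 with high probability in $O((1+\log_cW)\,\tau(K,\epsilon))$ rounds.*

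The instances of Theorem 1 have $n\le bK^{O(T)}$, so they meet the condition on capacities once $b$ is large. On graphs that meet this condition, and for $\epsilon\ge1/K$, Theorem 1(b) is therefore tight. So is Theorem 1(a) for constant $\epsilon>0$.

## 7. CONCLUSIONS

We have studied how far GREEDYMR can be accelerated while keeping its communication pattern and an approximate form of its stability. Rounding the weights removes the linear worst case. After that, in the parameter ranges of Corollary 1(a) and Theorem 2 where the bounds meet, handling the weight classes one at a time is optimal up to a constant factor.

Three questions remain. We do not know whether the finer dependence on $\epsilon$ holds on bipartite graphs with known sides. We do not know whether the factor $\log_cW$ survives a large constant violation, such as the value $\epsilon=1$ used in the experiments of [8]. Finally, in terms of $n$, a gap remains between $\Omega(\sqrt{\log W\log n})$ and $O(\log W\log n)$.

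# APPENDIX

## A. PROOF OF LEMMA 1

We build a random multigraph on a set of *points* and then replace each point by many nodes. Let

$$m=2\lceil8/\eta^2\rceil,\qquad\Gamma=(m\Delta_0)^{R+2},\qquad N=\lceil10S\Gamma^2/\eta\rceil,\qquad q=\lceil8b/\eta\rceil.$$

**The multigraph.** For each type $s$, take a set $U_s$ of $N\mu(s)$ points. For adjacent types $s\ne s'$, give each point of $U_s$ exactly $m\,d(s,s')$ stubs and each point of $U_{s'}$ exactly $m\,d(s',s)$ stubs. By (1) the two sets of stubs have the same size, and we join them by a uniformly random bijection. If $s$ is adjacent to itself, give each point of $U_s$ exactly $m\,d(s,s)/2$ left stubs and as many right stubs, and join left to right in the same way. The bijections are independent.

**Large sets are joined.** Fix adjacent types $s,s'$, possibly equal, and let $u=\max\{|U_s|,|U_{s'}|\}\ge N$. Their bijection has $H\ge mu/2$ pairs. Fix subsets of $U_s$ and $U_{s'}$ of density at least $\eta/2$. Exposing the stubs of the first subset one by one, we see that no edge joins the two subsets with probability at most

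$$(1-\eta/2)^{\eta H/2}\le e^{-\eta^2mu/8}\le e^{-2u}.$$

There are at most $4^u$ pairs of subsets. So all such pairs, for all adjacent types, are joined except with probability at most $S^2(4/e^2)^N<1/2$.

**Most points see a tree.** Call a point *typical* if the edges with an endpoint within distance $R$ of it form a tree, with no loops or parallel edges. Expose these edges in breadth-first order. At most $\Gamma$ edges are exposed and at most $\Gamma$ points are reached. Unreached points still have all their stubs, so each new edge leads to a reached point with probability at most $\Gamma/N$. Thus a point fails to be typical with probability at most $\Gamma^2/N$.

By Markov's inequality, the probability that more than an $\eta$ fraction of some $U_s$ is not typical is at most $S\Gamma^2/(\eta N)\le1/10$. We fix a multigraph for which neither of the two bad events occurs.

**The trees are isomorphic.** Take two typical points with the same color under $\chi_R$. We match their trees level by level. We maintain that matched edges have equal weights, and that matched points at depth $i\le R$ agree under $\chi_{R-i}$.

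Let $v,v'$ be matched at depth $i<R$. By Definition 3, their neighbors give the same multiset of pairs consisting of a weight and a color under $\chi_{R-i-1}$. If $i>0$, their parents contribute the same pair, since the parents agree under the finer coloring $\chi_{R-i+1}$. After removing that pair, we can match the children. At depth $R$, matched points agree under $\chi_0$, so their remaining edges can be matched by weight.

**The graph.** Let $V_s=U_s\times\{1,\dots,q\}$, so that $N^*=Nq\le bS(\Delta_0/\eta)^{O(R+1)}$. Join two distinct nodes whenever their points are joined by an edge, possibly a loop, and give the edge the weight prescribed by the types. The graph is simple and its degrees are at most $qm\Delta_0$, which proves (a).

Call a node typical if its point is typical. Its $R$-view lies among the copies of the tree of that point, and an isomorphism of trees extends to the copies. This proves (c).

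For (b), call a point *rich* in $A$ if at least $\eta q/2\ge4b$ of its copies lie in $A$. At least an $\eta/2$ fraction of $U_s$ is rich in $A$, since otherwise $A$ would have density less than $\eta$. The same holds for $B$. Hence an edge joins a point rich in $A$ to a point rich in $B$. A copy in $A$ of the first point has at least $4b-1>2b$ neighbors in $B$. □

## B. PROOF OF THEOREM 2

In one iteration, the values at a node $v$ increase by at most $\rho_v/2$ in total. So $\rho_v$ stays positive.

Fix a weight class. Let $t_v(i)\in[0,1/2]$ be the fraction of $\rho_v$ that is consumed in iteration $i$ of this class. Every edge that is active in iteration $i+1$ was active in iteration $i$, and its bid equals the amount that it added then. Hence, if $v$ has an active edge in iteration $i+1$, that iteration uses

$$f_v\ge\frac{1-t_v(i)}{2t_v(i)}\ge\frac1{4t_v(i)}.$$

In the first iteration $f_v\ge\epsilon/(6K)$, because $\rho_v>\epsilon b(v)/3$ and $\deg(v)\le Kb(v)$.

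Suppose that $e=uv$ is still active after $I+1$ iterations. Then its bid was never set to $1-z_e$, and so

$$1\ge g_e\ge\frac{\epsilon}{6K}\prod_{i=1}^{I}\frac1{4\,(t_u(i)+t_v(i))}.$$

The residual capacity of $v$ is at most $(1+2\epsilon/3)b(v)$ at the start and still exceeds $\epsilon b(v)/3$. Therefore

$$\sum_{i\le I}t_v(i)\le-\sum_{i\le I}\ln\bigl(1-t_v(i)\bigr)\le\ln\frac5\epsilon\le2\ln\frac1\epsilon,$$

and the same holds for $u$. The inequality of arithmetic and geometric means gives

$$\Bigl(\frac{I}{16\ln(1/\epsilon)}\Bigr)^{I}\le\frac{6K}\epsilon\le K^3.\tag{3}$$

Let $\xi=\ln K/\ln(1/\epsilon)\ge1$ and $I=\lceil48\ln K/\ln(2+\xi)\rceil$. Since $3\xi\ge2+\xi$ and $\ln(2+\xi)\le\sqrt{2+\xi}$, the base on the left of (3) is at least $\sqrt{2+\xi}$. The left side is then at least $K^{24}$, a contradiction. So no edge of the class is active after $I+1=O(\tau(K,\epsilon))$ iterations.

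It remains to analyze the rounding. Every node has $\sum_{e\ni v}z_e\le(1+2\epsilon/3)b(v)$, and every tight node has $\sum_{e\ni v}z_e\ge(1+\epsilon/3)b(v)$. By the Chernoff bound, $|M(v)|$ differs from this sum by more than $\epsilon b(v)/3$ with probability at most $2e^{-\Omega(\epsilon^2b(v))}$. Thus, with high probability, every node has $|M(v)|\le(1+\epsilon)b(v)$, and every tight node has $|M(v)|\ge b(v)$.

Finally, an edge $e\notin M$ has $z_e<1$. One of its endpoints $v$ was therefore tight when the class of $e$ ended, and no value at $v$ changed afterwards. So every edge of $M(v)$ belongs to the class of $e$ or to a heavier class, and has weight at least $w(e)/c$. Hence $M$ is $(c,\epsilon)$-stable. □
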